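# Rate Assignment in Trajectory Tracking: Flatness of Lipschitz Systems and Least Peaking of Flexible-joint Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Virtual differential passivity based control makes a flexible-joint robot track at any prescribed exponential rate. We ask which systems allow this, and at what transient cost, when the controller is only required to be causal and to satisfy an error bound that is uniform over all references.

Consider first a system with smooth, globally Lipschitz drift, constant input matrix and any number of inputs, with errors measured in the Euclidean norm. Every rate is attainable with bounded gain if and only if a recursion of subspaces fills the state space. For linear systems this is Kalman's rank condition. Every such system is differentially flat on an open dense set.

Consider next a flexible-joint robot with frictionless links, bounded link inertia and gravity, and a link–motor inertial coupling of relative size less than one. In every Riemannian metric its overshoot at rate $\lambda$ is at least of order $\lambda^3$. This order is attained in some metric exactly when a change of link coordinates splits the inertia into a link part and a motor part, with nondegenerate elastic coupling. Otherwise the overshoot is at least of order $\lambda^4$.

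## 1. Introduction

Flexible-joint robots (FJRs) are underactuated, yet they can follow any of their trajectories at an arbitrary exponential rate. In Spong (1987) this is achieved by feedback linearization, for a model with block-diagonal inertia. In De Luca and Lucibello (1998) the model with inertial coupling is linearized by dynamic feedback. In Reyes-Báez et al. (2017, 2020) the block-diagonal model is treated by virtual differential passivity based control (v-dPBC), and the rate is set by the gains. That method is proposed for general nonlinear systems. This raises two questions: for which systems can the rate be assigned, and what does the block-diagonal structure contribute?

For linear systems the first question is answered by the pole placement theorem of Wonham (1967). Fast decay is paid for by a large transient, or peak; see Izmailov (1988), Seidman (1988) and Sussmann and Kokotović (1991). For nonlinear systems, Manchester and Slotine (2017) show that a control contraction metric yields exponential tracking of all trajectories. They also show that feedback linearizability is sufficient, but not necessary, for such a metric to exist. In Wang et al. (2020) these metrics are combined with virtual systems, and in Yi et al. (2020) necessary conditions for tracking are given in terms of contraction. Those results concern the existence of a metric or a controller. To our knowledge, they leave open which multi-input systems admit every rate.

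In this work we obtain three results. Each covers all causal controllers whose error bound is uniform over the references.

- For $\dot x=f(x)+Bu$ with $Df$ bounded, and Euclidean errors, Theorem 1 gives a necessary and sufficient condition for rate assignment with bounded gain. The condition involves only $B$ and the set of Jacobians of $f$. No restriction is placed on how the overshoot grows with the rate.
- In the same class, Theorem 2 shows that rate assignment forces differential flatness on an open dense set, even without a bound on the gain. Static feedback linearizability is not forced.
- Coriolis forces put multi-link robots outside this class. For FJRs with frictionless links that satisfy Assumption 1 below, Theorem 3 shows that the least possible order of peaking forces the inertia structure assumed by Reyes-Báez et al. (2017), up to a change of link coordinates.

The necessity proofs share one idea. A causal controller cannot know whether the reference is about to move abruptly to another state. Any large transient that it creates must therefore be removable at all such states.

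Section 2 defines tracking laws and their variational systems. Section 3 treats Lipschitz systems and Section 4 treats FJRs. Examples are given in Section 5 and conclusions in Section 6.

## 2. Tracking laws and variational systems

Consider
$$\Sigma:\quad \dot x=f(x)+Bu,\qquad x\in\mathbb R^N,\ u\in\mathbb R^m,\tag{1}$$
with $f$ smooth and $B$ constant of rank $m$. Errors are measured in a Riemannian metric $\|\cdot\|_x$ with distance $d$. The Euclidean norm is $|\cdot|$.

A *reference* is a solution $x_d$ on a compact interval $[0,T]$ with smooth input $u_d$. References can be concatenated up to an arbitrarily small error, by smoothing the input just after each junction. We do so without further comment.

**Definition 1.** A *tracking law* with rate $\lambda>0$ and overshoot $C$ assigns to every reference $x_d$ and every $x_0$ a solution $x$ with bounded measurable input, such that $x(0)=x_0$ and
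$$d(x(t),x_d(t))\le Ce^{-\lambda t}d(x_0,x_d(0)),\qquad 0\le t\le T.\tag{2}$$
It is *causal* if references that agree on $[0,t]$ produce, from the same $x_0$, solutions that agree on $[0,t]$. It has *bounded gain* if $|u(t)-u_d(t)|\le C'd(x_0,x_d(0))$ for some constant $C'$.

Estimate (2) is the universal exponential stabilizability estimate of Manchester and Slotine (2017), with constants common to all references. A causal law may be dynamic or discontinuous, and may use all derivatives of the reference. In particular, every v-dPBC design with a uniform error bound is such a law.

Although a tracking law need not be differentiable, it induces a causal law for the variational system. Let $\pi_0$ be the orthogonal projection onto $(\operatorname{im}B)^\perp$.

**Lemma 1.** *Fix a causal tracking law and $\xi_0\in\mathbb R^N$. To each reference one can associate a bounded measurable $\xi:[0,T]\to\mathbb R^N$ such that:*

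1. *$\pi_0\xi$ is Lipschitz, $\pi_0\xi(0)=\pi_0\xi_0$, and $\frac{d}{dt}\pi_0\xi=\pi_0Df(x_d)\xi$;*
2. *$\|\xi(t)\|_{x_d(t)}\le Ce^{-\lambda t}\|\xi_0\|_{x_d(0)}$ almost everywhere;*
3. *references that agree on $[0,t]$ have the same $\pi_0\xi$ on $[0,t]$.*

*If $Df$ is bounded, the metric is Euclidean and the gain is bounded, then $\xi$ is Lipschitz with a constant independent of the reference.*

*Proof.* Let $x_n$ be the solution assigned to $x_d(0)+\xi_0/n$, and put $\xi_n=n(x_n-x_d)$. Since $x_d$ has compact range, $\xi_n$ satisfies item 2 up to a factor $1+o(1)$. Moreover $\frac d{dt}\pi_0\xi_n=\pi_0A_n\xi_n$, where $A_n\to Df(x_d)$ uniformly.

Take the weak-$*$ limit in $L^\infty$ along one free ultrafilter, the same for all references. The integrated equation, the convex bound and causality pass to the limit. Under the additional hypotheses, $\dot\xi_n$ is bounded independently of $n$ and of the reference. ∎

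## 3. Rate assignment for Lipschitz systems

Throughout this section $\|Df(x)\|\le L$ for all $x$, and the metric is Euclidean. Let $\mathcal A$ be the closed convex hull of $\{Df(x):x\in\mathbb R^N\}$, which is compact. Define
$$V_0=\operatorname{im}B,\qquad V_{i+1}=\bigcap_{A\in\mathcal A}(V_i+AV_i).\tag{3}$$
These subspaces increase and are constant from $i=N$ on. Subspaces common to a family of linear systems appear in Basile and Marro (1987). Structural conditions for the robust stabilization of such families appear in Wei (1990).

### 3.1 A bound on the rate

Let $V\supset\operatorname{im}B$ be a proper subspace. Let $\pi$ be the orthogonal projection onto $V^\perp$, and put $\pi'=I-\pi$.

**Definition 2.** A unit vector $p\in V^\perp$ is *blind* if, from every initial state and for all $T,\eta>0$, there is a reference with
$$\int_0^T|p^\top Df(x_d)\pi'|\,dt\le\eta .$$
It is *weakly blind* if the same holds with the left-hand side replaced by $\sup_{t\le T}\big|\int_0^tp^\top Df(x_d)\pi'\,ds\big|$.

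**Lemma 2.** *If the blind vectors span $V^\perp$, then the rates of causal tracking laws are bounded above. If the weakly blind vectors span $V^\perp$, the same holds for causal laws with bounded gain.*

*Proof.* Choose a basis $p_1,\dots,p_r$ of $V^\perp$ among the vectors in question. There is $\delta>0$ with $\max_j|p_j^\top z|\ge\delta|z|$ on $V^\perp$. Apply Lemma 1 with a unit vector $\xi_0\in V^\perp$, and put
$$R=\sup e^{\lambda t}|\pi\xi(t)|\in[1,C],$$
where the supremum is over all references and times.

Fix a reference, a time $t$ and $p=p_j$. Continue the reference after time $t$ as in Definition 2. By causality this does not change $\pi\xi(t)$, and
$$p^\top\xi(t)=p^\top\xi(t+T)-\int_t^{t+T}p^\top Df\,\pi\xi\,ds-\int_t^{t+T}p^\top Df\,\pi'\xi\,ds .$$
For fixed $T$ the last integral is $O(\eta)$. In the weakly blind case this follows by integration by parts, since $\xi$ is uniformly Lipschitz.

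Letting $\eta\to0$ and then $T\to\infty$ gives $|p^\top\xi(t)|\le LRe^{-\lambda t}/\lambda$. Taking the supremum over $j$, $t$ and the references yields $\delta R\le LR/\lambda$. Hence $\lambda\le L/\delta$. ∎

### 3.2 Fast transfers

Write $x\rightsquigarrow x'$ if $x$ can be steered arbitrarily close to $x'$ in arbitrarily short time. This relation is transitive, because solutions with a common input separate by at most the factor $e^{Lt}$. The first step below is a saturation argument of the kind used by Jurdjevic and Kupka (1985).

**Lemma 3.** *If causal tracking laws exist for arbitrarily large rates, then $x\rightsquigarrow x'$ for all $x,x'$.*

*Proof.* Let $V$ be the set of vectors $b$ such that $x\rightsquigarrow x+cb$ for all $x$ and all $c\in\mathbb R$. It is a subspace, and large inputs show that it contains $\operatorname{im}B$.

Call an instantaneous change of $\pi'x$ a *reset*. A motion made of finitely many resets and unforced arcs can be reproduced by a reference, with arbitrarily small errors on the arcs and arbitrarily little time spent on the resets.

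Suppose $V\ne\mathbb R^N$, and let $\mathcal C$ be the closed convex hull of $\pi f(V)$.

*Step 1: $\mathcal C$ contains no line.* Suppose that it contains $y_0+\mathbb Rb$, with $0\ne b\in V^\perp$. Given $c\in\mathbb R$ and $h\in(0,1)$, choose points $s_i\in V$ and convex weights $\alpha_i$ with
$$\Big|\sum_i\alpha_i\pi f(s_i)-y_0-cb/h\Big|\le1 .$$
For each $i$ in turn, reset $\pi'x$ to $s_i$ and apply $u=0$ for time $\alpha_ih/n$. Repeat this cycle $n$ times. As $n\to\infty$, $z=\pi x$ converges to the solution of
$$\dot z=\sum_i\alpha_i\pi f(z+s_i)=cb/h+O(1+|z|),$$
where the implied constant is independent of $h$. Thus $z(h)=z(0)+cb+O(h)$. A last reset restores $\pi'x$. So $b\in V$, a contradiction.

*Step 2: the blind vectors span $V^\perp$.* By Step 1 the recession cone of $\mathcal C$ is pointed. Hence the unit vectors $p\in V^\perp$ that are negative on all its nonzero elements form a nonempty open subset of the sphere. For each such $p$ there are $c_1,c_2>0$ with
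$$p^\top y\le c_1-c_2|y|,\qquad y\in\mathcal C.\tag{4}$$
Indeed, every limit of $y/|y|$ as $|y|\to\infty$ in $\mathcal C$ lies in the recession cone.

Fix $\eta>0$. For $z\in V^\perp$, the function $s\mapsto p^\top f(z+s)-\eta\sqrt{1+|s|^2}$ attains its maximum on $V$. At a maximizer, the point $x=z+s$ satisfies $p^\top f(x)\ge p^\top f(z)$. Together with (4), the Lipschitz bound and the first-order condition, this gives
$$|\pi f(x)|<c_3(1+|\pi x|),\qquad |p^\top Df(x)\pi'|<\eta,\tag{5}$$
with $c_3$ independent of $z$ and $\eta$. So the open set $O$ defined by (5) projects onto $V^\perp$.

Given an initial state and $T$, take the closed ball in $V^\perp$ of radius $(1+|z(0)|)e^{c_3T}$. By compactness there is $h>0$ such that above each point of this ball lies a state whose unforced solution stays in $O$ for time $h$. Alternate resets to such states with unforced arcs of duration $h$. By (5), $z$ remains in the ball up to time $T$.

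Reproduce this motion by a reference, with total reset time at most $\eta$. The integral in Definition 2 is then at most $(T+L)\eta$. Hence $p$ is blind.

Lemma 2 now bounds the rates, contrary to the hypothesis. ∎

### 3.3 Tracking controller design

**Theorem 1 (Rate assignment).** *Consider (1) with $Df$ bounded and the Euclidean metric. The following are equivalent.*

- *(a) For every $\lambda>0$ there is a causal tracking law with rate $\lambda$ and bounded gain.*
- *(b) $V_N=\mathbb R^N$.*
- *(c) For every $\lambda>0$ there is a globally Lipschitz map $k$, with $k(0)=0$, such that $u=u_d+k(x-x_d)$ is a tracking law with rate $\lambda$.*

The construction of $k$ combines homogeneous backstepping, as in Coron and Praly (1991), with the equivalence of scheduled and robust feedback for convex families, as in Blanchini (2000).

*Proof.* Clearly (c) implies (a).

*(a) implies (b).* Suppose that $V=V_N$ is proper. Let $A\in\mathcal A$, and let $p$ be a unit vector orthogonal to $V+AV$. Approximate $A$ by a convex combination $\sum_i\alpha_iDf(x_i)$.

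By Lemma 3, a reference starting anywhere can visit the points $x_i$ cyclically, staying near $x_i$ for time $\alpha_ih$ at each visit and spending negligible time in between. Since $Df$ is bounded, $\sup_{t\le T}\|\int_0^t(Df(x_d)-A)\,ds\|$ can be made arbitrarily small in this way. As $p^\top A\pi'=0$, the vector $p$ is weakly blind.

Since $\bigcap_A(V+AV)=V$, these vectors span $V^\perp$. Lemma 2 then contradicts (a).

*(b) implies (c).* Fix $\lambda$. By downward induction on $i$ we construct maps $W_i:V_i^\perp\to\mathbb R$ and $k_i:V_i^\perp\to V_i$. They are smooth away from $0$ and positively homogeneous of degrees two and one, respectively. Moreover $W_i$ is positive definite and
$$\nabla W_i(z)^\top A\,(z+k_i(z))<-2\lambda W_i(z),\qquad z\ne0,\ A\in\mathcal A.\tag{6}$$
When $V_i=\mathbb R^N$ there is nothing to construct.

For the induction step write $z=w+r$, with $w\in V_{i+1}^\perp$ and $r\in V_{i+1}\cap V_i^\perp$. Split $k_{i+1}=k^r+k^s$, with values in $V_{i+1}\cap V_i^\perp$ and $V_i$ respectively. The function
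$$\widetilde W=W_{i+1}(w)+|r-k^r(w)|^2$$
is smooth where $w\ne0$. To smooth it near $w=0$, take a smooth cutoff $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty]$, and put
$$W_i=|r|^2+\chi\Big(\frac{|w|}{\varepsilon|r|}\Big)\big(\widetilde W-|r|^2\big).$$
In the cone $|w|\le2\varepsilon|r|$ we have $W_i=(1+O(\varepsilon))|r|^2$ and $r^\top\nabla_rW_i=(2+O(\varepsilon))|r|^2$. So for small $\varepsilon$ the function $W_i$ is positive definite, and $\nabla_rW_i$ vanishes only where $r=k^r(w)$. At those points $W_i=W_{i+1}(w)$ and $\nabla W_i=\nabla W_{i+1}(w)$.

Fix $z\neq0$ and put $p=\nabla W_i(z)$. We claim that some $s\in V_i$ satisfies
$$p^\top A(z+s)<-2\lambda W_i(z)\quad\text{for all }A\in\mathcal A.\tag{7}$$
If $r=k^r(w)$, take $s=k^s(w)$. Otherwise $p$ is orthogonal to $V_i$ but not to $V_{i+1}$. By (3), $p$ is not orthogonal to $AV_i$ for any $A\in\mathcal A$. The compact convex set of linear functionals $\{p^\top A|_{V_i}:A\in\mathcal A\}$ therefore misses zero. By separation, all of them are at most $-1$ at some $s_0\in V_i$, and a large multiple of $s_0$ satisfies (7).

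Condition (7) is open in $z$ and convex in $s$. A partition of unity on the unit sphere, followed by homogeneous extension, gives $k_i$.

Finally, build $W$ on $\mathbb R^N$ from $W_0$ and $k_0$ in the same way, with $r\in V_0$. Where $B^\top\nabla W=0$, inequality (6) applies. Elsewhere a large multiple of $-B^\top\nabla W$ can be used as input. The same partition of unity gives a homogeneous map $k$, smooth away from $0$ and hence globally Lipschitz, with
$$\nabla W(e)^\top(Ae+Bk(e))\le-2\lambda W(e),\qquad A\in\mathcal A.\tag{8}$$
The error $e=x-x_d$ satisfies $\dot e=\bar Ae+Bk(e)$, where $\bar A=\int_0^1Df(x_d+\sigma e)\,d\sigma\in\mathcal A$. Thus (8) gives (2). ∎

**Remark 1.** Since $Df(x)\in\mathcal A$, the function $W(\delta x)$ is also a differential storage function. Under $\delta u=k(\delta x)+\delta\omega$ the variational system satisfies $\dot W\le-2\lambda W+(B^\top\nabla W)^\top\delta\omega$. Unlike the storage functions of v-dPBC, $W$ is not required to be quadratic.

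### 3.4 Flatness

Following Fliess et al. (1995), $\Sigma$ is *flat* near a state, with flat output $y\in\mathbb R^m$, if along all smooth trajectories near that state $x$ and $u$ are fixed smooth functions of $y$ and finitely many of its derivatives. The elimination below is of the triangular type studied by Schöberl and Schlacher (2014).

**Theorem 2 (Flatness).** *Consider (1) with $Df$ bounded and the Euclidean metric. Suppose that causal tracking laws exist for every rate, with or without bounded gain. Then $\Sigma$ is flat near every point of an open dense set, with a flat output consisting of $m$ linear functions of $x$.*

*Proof.* Let $U_i$ be defined by (3), with the intersection taken only over the matrices $Df(x)$. By Lemma 3, a reference can spend almost all of its time near any given $x$. So every unit vector orthogonal to $U_N+Df(x)U_N$ is blind. Lemma 2 gives $U_N=\mathbb R^N$.

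Let $\pi_i$ be the orthogonal projection onto $U_i^\perp$, and put
$$\Psi_i(x)=(\pi_ix,\ \pi_if(x)),\qquad \Xi_i(x)=(\pi_ix,\ \pi_{i+1}f(x)).$$
These finitely many maps have locally constant rank on an open dense set. We work near a point of that set.

Let $m_i=\dim\pi_iDf(x)U_i$ and $d_i=\dim U_{i+1}-\dim U_i$. Then $\operatorname{rank}\Psi_i=\operatorname{codim}U_i+m_i$ and $m_N=0$. By the recursion, $\pi_iDf(x)U_i$ contains $U_{i+1}\cap U_i^\perp$. Hence $\dim\pi_{i+1}Df(x)U_i=m_i-d_i$, and
$$\operatorname{rank}\Xi_i=\operatorname{codim}U_i+m_i-d_i=\operatorname{rank}\Psi_{i+1}+(m_i-m_{i+1}).$$

The map $\Xi_i$ consists of $\Psi_{i+1}$ and $d_i$ linear coordinates. By the rank theorem, it is a smooth function of $\Psi_{i+1}$ and of $m_i-m_{i+1}$ of those coordinates. In particular, so is $\pi_ix$. Along trajectories $\Psi_i=(\pi_ix,\frac d{dt}\pi_ix)$, because $\operatorname{im}B\subset U_i$.

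By downward induction, $\Psi_0$ is a smooth function of $m_0$ linear coordinates and their derivatives. Since $\operatorname{rank}\Psi_0=N-m+m_0$, another $m-m_0$ linear coordinates determine $x$. Finally, $Bu=\dot x-f(x)$ determines $u$. ∎

## 4. Least peaking of flexible-joint robots

### 4.1 Flexible-joint robots with inertial coupling

Let $q\in\mathbb R^m$ be the link positions and $\theta\in\mathbb R^m$ the motor positions. Consider the mechanical port-Hamiltonian system with smooth inertia and potential energy
$$M(q,\theta)=\begin{bmatrix}M_\ell&S\\S^\top&M_m\end{bmatrix}>0,\qquad P=P_\ell(q)+\tfrac12(\theta-q)^\top K(\theta-q),\quad K>0 .$$
All blocks of $M$ may depend on both $q$ and $\theta$. The input torques, and any smooth friction, act on the motors only. Put
$$E=M_\ell^{-1},\qquad Z=M_\ell^{-1}S,\qquad \bar M=M_m-S^\top M_\ell^{-1}S .$$

**Assumption 1.** $M_\ell$ and $\nabla P_\ell$ are bounded, and $\sup\|Z\|<1$.

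The last condition says that an impulsive motor torque changes the link velocities less than the motor velocities.

Let $v=\dot\theta$, and let $p=M_\ell\dot q+Sv$ be the link momentum. After an invertible static feedback, which does not change the set of trajectories, the equations are
$$\dot q=Ep-Zv,\quad \dot\theta=v,\quad \dot p=-\partial_q\big(\tfrac12p^\top Ep+P-p^\top Zv-\tfrac12v^\top\bar Mv\big),\quad \dot v=u.\tag{9}$$
We write this as $\dot z=\varphi(z,v)$, $\dot v=u$, with $z=(q,\theta,p)\in\mathbb R^{3m}$. It has the form (1), and Lemma 1 provides variations $\xi=(\delta z,\delta v)$.

For a given Riemannian metric, let $C(\lambda)$ be the infimum of the overshoots of causal laws with rate $\lambda$. It is $\infty$ if there is no such law. No bound on the gain is imposed in this section.

### 4.2 Estimates of the transient

Call a reference *slow* if $v$ is constant along it. Define $3m\times m$ matrices by
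$$B_1=\partial_v\varphi,\qquad B_{i+1}=(\partial_z\varphi)B_i-\dot B_i,$$
where the derivative is taken along slow references. Let $R_i(z,v)$ be the span of the columns of $B_1,\dots,B_i$, and let $R_0=0$. Below, $\lambda\ge1$, and $c$ denotes constants independent of $\lambda$ and of the law.

**Lemma 4.** *Fix $\xi_0$, $x_d(0)$ and a compact set $\mathcal K$ of states. Consider a causal law with rate $\lambda$ and overshoot $C$, any reference, and any $t$ and $v$ with $(z_d(t),v)\in\mathcal K$. If $0\le i\le3$ and the covector $\mu$ annihilates $R_i(z_d(t),v)$, then*
$$|\mu\,\delta z(t)|\le c|\mu|\,C\lambda^{-i-1}e^{-\lambda t}.\tag{10}$$

The velocity $v$ need not be that of the reference.

*Proof.* Slow references starting in $\mathcal K$ remain in a compact set for a common time $T$. Let $\Phi$ be the transition matrix of $\partial_z\varphi$ along the one that starts at $(z_d(t),v)$ at time $t$.

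Continue the given reference by changing its velocity to $v$ in a time $h$, and then keeping it constant. By causality, $\delta z(t)$ is unaffected. As $h\to0$ with $\lambda$ fixed,
$$\mu\,\delta z(t)=\mu\Phi(t,t+T)\,\delta z(t+T)-\int_t^{t+T}\mu\Phi(t,s)B_1(s)\,\delta v(s)\,ds+o(1).$$
We have $\partial_s[\Phi(t,s)B_j]=-\Phi(t,s)B_{j+1}$. Taylor's formula therefore gives $|\mu\Phi(t,s)B_1(s)|\le c|\mu|(s-t)^i$. Now use item 2 of Lemma 1 and let $h\to0$. ∎

Taking $t=0$ in (10), we obtain
$$R_i(z,v)\ne\mathbb R^{3m}\text{ at some state}\quad\Longrightarrow\quad C(\lambda)\ge c\lambda^{i+1}\text{ for some }c>0.\tag{11}$$

Suppose now that laws are given for a sequence $\lambda\to\infty$, with overshoots $C=o(\lambda^4)$. By (11), the square matrix $[B_1\ B_2\ B_3]$ is invertible everywhere. The next lemma is a converse to Lemma 4.

**Lemma 5.** *For such a sequence of laws, let $i\in\{1,2\}$. Along a slow reference on $[0,T]$, let $\mu(t)$ be a smooth covector that annihilates $R_{i-1}$. Suppose that $|\mu(t)\delta z(t)|\le cC\lambda^{-i-1}e^{-\lambda t}$ for each $\xi_0$. Then $\mu(0)$ annihilates $R_i$.*

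*Proof.* Define covectors $\nu_j(t)$ by
$$\nu_0B_1=\nu_0B_2=0,\qquad \nu_0B_3=\mu B_i,\qquad \nu_{j+1}=\dot\nu_j+\nu_j\partial_z\varphi .$$
The identity $\frac d{dt}(\nu_jB_l)=\nu_{j+1}B_l-\nu_jB_{l+1}$ gives $\nu_1B_1=0$ and $\nu_2B_1=\nu_1B_2=\mu B_i$.

Hence $a=\nu_0\delta z$ satisfies $\dot a=\nu_1\delta z$ and $\ddot a=\nu_2\delta z$, and $\nu_{3-i}-\mu$ annihilates $R_i$. By Lemma 4 and the hypothesis,
$$|a^{(3-i)}(t)|\le cC\lambda^{-i-1}e^{-\lambda t}.$$
Integrate $3-i$ times backward from $T$, where $a$ and $\dot a$ are $O(Ce^{-\lambda T})$. This gives $|a(0)|\le cC\lambda^{-4}\to0$. But $a(0)=\nu_0(0)\delta z(0)$ does not depend on $\lambda$, and $\delta z(0)$ is arbitrary. So $\nu_0(0)=0$, and therefore $\mu(0)B_i=0$. ∎

### 4.3 Characterization of least peaking

**Theorem 3 (Least peaking).** *For the robot (9) and every Riemannian metric, there is $c>0$ such that $C(\lambda)\ge c\lambda^3$ for $\lambda\ge1$. Under Assumption 1 the following are equivalent.*

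- *(a) $\liminf_{\lambda\to\infty}C(\lambda)/\lambda^4=0$ for some Riemannian metric.*
- *(b) There are global coordinates $(y,\theta)\in\mathbb R^{2m}$ in which $M=\operatorname{diag}\{M_1(y),M_2(\theta)\}$ and $\partial^2P/\partial y\,\partial\theta$ is invertible everywhere.*
- *(c) The robot is globally static feedback equivalent to $m$ chains of four integrators.*
- *(d) For some complete metric, v-dPBC attains every rate $\lambda\ge1$ with overshoot $O(\lambda^3)$.*

*Proof.* The lower bound follows from (11), since $\dim R_2\le2m$. Clearly (d) implies (a). We prove that (a) implies (b) in four steps.

*Step 1: $\bar M$ depends only on $\theta$.* Take a slow reference starting at $(z,v)$, another velocity $\tilde v$, and a smooth $\mu(t)$ annihilating $R_1(z_d(t),\tilde v)$. By Lemmas 4 and 5, $\mu(0)$ annihilates $R_1(z,v)$. Hence $R_1$ is independent of $v$. Knowing this, we can repeat the argument with $i=2$, so $R_2$ is independent of $v$ as well.

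The $\theta$-block of $B_1$ is the identity. Therefore $B_1$ itself is independent of $v$. By (9) this means $\partial_q\bar M=0$.

*Step 2: the inertial coupling can be removed.* We now have $\varphi=X_0+\sum_av_aX_a$, with vector fields $X_0,X_a$ depending only on $z$. The columns of $B_2$ are
$$[X_a,X_0]+\sum_bv_b[X_a,X_b].$$
Since $R_2$ is independent of $v$, the bracket $[X_a,X_b]$ is a linear combination of the fields $X_j$ and $[X_j,X_0]$, $1\le j\le m$. All these brackets have zero $\theta$-component, so the fields $X_j$ do not occur.

The $q$-component of $[X_j,X_0]$ vanishes at $p=0$. Indeed, $X_j$ is tangent to $\{p=0\}$, its $q$-component does not depend on $p$, and the $(q,\theta)$-components of $X_0$ vanish on that set. So the $q$-component of $[X_a,X_b]$ vanishes at $p=0$. This says that the configuration vector fields
$$Y_a=\partial_{\theta_a}-\sum_jZ_{ja}\partial_{q_j}$$
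commute.

These fields are bounded, hence complete. Therefore $(y,\theta)\mapsto\exp(\sum_a\theta_aY_a)(y,0)$ defines global coordinates, with $\partial q/\partial\theta=-Z$. Each $Y_a$ is $M$-orthogonal to every $\partial_{q_j}$. So, with $J=\partial q/\partial y$, the inertia becomes $\operatorname{diag}\{J^\top M_\ell J,\ \bar M(\theta)\}$.

From now on we use these coordinates, and $p$ is the momentum conjugate to $y$. Put $\hat E=(J^\top M_\ell J)^{-1}$ and $\tau=-\partial_yP$. Then
$$(\dot y,\dot p)=F(y,p,\theta):=\big(\hat Ep,\ \tau-\tfrac12\partial_y(p^\top\hat Ep)\big).$$
Here $R_1$ consists of the $\theta$-directions, and $R_2=R_1\oplus\operatorname{im}\partial_\theta F$. At $p=0$ we have $\partial_\theta F=(0,\partial_\theta\tau)$. Since $\dim R_2=2m$, the matrix $\partial_\theta\tau$ is invertible.

*Step 3: $\operatorname{im}\partial_\theta F$ is independent of $\theta$.* Fix $\tilde\theta$. Interrupt a slow reference at time $t$, and move $\theta$ to $\tilde\theta$ in a time $h$, along a path bounded independently of $h$. The velocity $v$ becomes large, but $z$ stays in a compact set. Lemma 4 with $i=0$ and $v=0$ therefore bounds $\delta z$ independently of $h$.

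As $F$ does not involve $v$, both $(y,p)$ and $(\delta y,\delta p)$ change by $O(h)$, for fixed $\lambda$. Apply Lemma 4 with $i=2$ at the end of the move, and let $h\to0$. Then (10), with $i=2$, holds on the original slow reference for every $\mu$ that has no $\theta$-component and annihilates $\partial_\theta F(y(t),p(t),\tilde\theta)$. Lemma 5 gives the claim.

*Step 4: $\hat E$ depends only on $y$.* For $p$ near $0$, the space $\operatorname{im}\partial_\theta F$ is a graph $\{\delta y=\Lambda(y,p)\delta p\}$, with $\Lambda$ smooth and $\Lambda(y,0)=0$. By Step 3, $\Lambda$ does not depend on $\theta$. Thus
$$(\partial_{\theta_a}\hat E)\,p=\Lambda(y,p)\big(\partial_{\theta_a}\tau+O(|p|^2)\big).$$
Differentiate with respect to $p$ at $p=0$, and then integrate in $\theta$. We obtain a linear map $\mathcal L_y$ with
$$\hat E(y,\theta)=\hat E(y,0)+\mathcal L_y\big(\tau(y,\theta)-\tau(y,0)\big).\tag{12}$$

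Fix $y$. By Assumption 1, $|\theta-q(y,\theta)|\to\infty$ as $|\theta|\to\infty$. Writing $w=K(\theta-q)-\nabla P_\ell$, we have $\tau=J^\top w$, and so
$$\tau^\top\hat E\tau=w^\top M_\ell^{-1}w\to\infty.\tag{13}$$
By (12) and (13), $|\tau|\to\infty$. Hence $\tau(y,\cdot)$ is a proper local diffeomorphism, and by Hadamard's theorem it is a diffeomorphism onto $\mathbb R^m$. An affine matrix function that is positive definite on all of $\mathbb R^m$ is constant. So $\mathcal L_y=0$, which proves (b).

*(b) implies (c).* Block-diagonality forces $\partial q/\partial\theta=-Z$, so (13) holds with $\hat E=M_1(y)^{-1}$. Again $\tau(y,\cdot)$ is a diffeomorphism onto $\mathbb R^m$. Now $\ddot y$ equals $\hat E\tau$ plus a function of $(y,\dot y)$. Also, $y^{(3)}$ is affine in $v$ and $y^{(4)}$ is affine in $u$, both with the invertible coefficient $\hat E\,\partial_\theta\tau$. Hence $(y,\dot y,\ddot y,y^{(3)})$ are global linearizing coordinates.

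*(c) implies (d).* Write the chains as $\dot x=A_0x+B_0u$. Use the Euclidean metric in these coordinates and the virtual system $\dot x_v=A_0x_v+B_0u$. Choose $K_0$ and $\Pi>0$ with
$$(A_0-B_0K_0)^\top\Pi+\Pi(A_0-B_0K_0)\le-2\Pi .$$
Let $\Delta=\operatorname{diag}\{I,\lambda^{-1}I,\lambda^{-2}I,\lambda^{-3}I\}$, and apply $u=u_d-\lambda^4K_0\Delta(x_v-x_d)+\omega$. The differential storage function $W=\frac12\delta x_v^\top\Delta\Pi\Delta\,\delta x_v$ satisfies
$$\dot W\le-2\lambda W+\delta y_v^\top\delta\omega,\qquad \delta y_v=B_0^\top\Delta\Pi\Delta\,\delta x_v .$$
For $\omega=0$, both $x$ and $x_d$ solve the virtual closed loop. The overshoot is at most $c\|\Delta^{-1}\|\,\|\Delta\|=c\lambda^3$. ∎

## 5. Examples

**A single flexible joint.** Add a joint damper $D_j$, smooth with bounded derivative, to the example of Reyes-Báez et al. (2017). The link equation becomes
$$M_\ell\ddot q+D_\ell\dot q+g_0\sin q=k(\theta-q)+D_j(\dot\theta-\dot q),\qquad k>0,\ g_0\ge0 .$$
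If $D_j'$ is not constant, then $V_1=V_0$. So an arbitrarily small nonlinearity in the damper puts a finite limit on the rate of every causal law with bounded gain.

If $D_j(r)=br$, then $V_1$ and $V_2$ are Kalman subspaces common to all $A\in\mathcal A$. Condition (b) of Theorem 1 then says that $bs+k$ and $M_\ell s^2+(D_\ell+b)s+k+\gamma$ have no common root for any $|\gamma|\le g_0$. Every rate is therefore attainable with bounded gain exactly when
$$|M_\ell k^2-D_\ell kb|>g_0b^2 .$$
For the values $M_\ell=0.031$, $D_\ell=0.2$, $g_0=0.8$ of that paper and $b\ge0$, the ratio $b/k$ must lie below a threshold of about $0.108$ s.

**Two coupled chains.** Consider
$$\dot z_1=x_1+\varepsilon_1\sin v_2,\qquad \dot z_2=x_2+\varepsilon_2\sin v_1,\qquad \dot x=v,\qquad \dot v=u .$$
Every pair $(Df,B)$ is controllable. Nevertheless, if $\varepsilon_1\varepsilon_2\ne0$, then $V_1=V_0$ and the rate is limited.

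If $\varepsilon_1=0\neq\varepsilon_2$, the recursion adds $\partial_{x_2}$, then $\partial_{x_1}$ and $\partial_{z_2}$, and then $\partial_{z_1}$. So every rate is attainable, and $(z_1,z_2)$ is a flat output. This system is not static feedback linearizable, because $\operatorname{im}B+Df\operatorname{im}B$ is not involutive. Thus flatness cannot be replaced by static linearizability in Theorem 2.

**A two-link arm with rotor coupling.** For a planar arm whose second motor is carried by the first link, $M_m$ is constant and
$$M_\ell=\begin{bmatrix}a_1+2a_3\cos q_2&a_2+a_3\cos q_2\\a_2+a_3\cos q_2&a_2\end{bmatrix},\qquad S=\begin{bmatrix}0&\sigma\\0&0\end{bmatrix},\qquad a_3\ne0 .$$
With frictionless links and $\sigma=0$, overshoot $O(\lambda^3)$ is attained in the linearizing coordinates. For any $\sigma\ne0$, the entry
$$\bar M_{22}=(M_m)_{22}-\frac{\sigma^2a_2}{a_1a_2-a_2^2-a_3^2\cos^2q_2}$$
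depends on $q_2$. By Step 1 of the proof of Theorem 3, $C(\lambda)\ge c\lambda^4$ for large $\lambda$ in every metric. However small the coupling is, it costs at least one power of the rate.

## 6. Conclusion

For globally Lipschitz systems with constant input matrix, the recursion (3) decides whether causal tracking with bounded gain is possible at every rate. When it is, static error feedback suffices and the system is flat on an open dense set. Within this class, neither virtual systems nor any other causal design can extend uniform rate assignment beyond flat systems. For FJRs with frictionless links under Assumption 1, a product inertia with nondegenerate elastic coupling is exactly what allows cubic peaking.

The necessity results use causality and uniformity over all references, including arbitrarily fast ones. We have not treated laws with preview, references of limited speed, or link friction in Theorem 3. The exact peaking order of robots that fail condition (b) of Theorem 3 also remains open.

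## References

Basile, G. and Marro, G. (1987). On the robust controlled invariant. *Systems & Control Letters*, 9.

Blanchini, F. (2000). The gain scheduling and the robust state feedback stabilization problems. *IEEE Trans. Automatic Control*, 45.

Coron, J.-M. and Praly, L. (1991). Adding an integrator for the stabilization problem. *Systems & Control Letters*, 17.

De Luca, A. and Lucibello, P. (1998). A general algorithm for dynamic feedback linearization of robots with elastic joints. *Proc. IEEE Int. Conf. Robotics and Automation*.

Fliess, M., Lévine, J., Martin, P. and Rouchon, P. (1995). Flatness and defect of non-linear systems: introductory theory and examples. *Int. J. Control*, 61.

Izmailov, R.N. (1988). The peak effect in stationary nonlinear systems having multidimensional inputs and outputs. *Automation and Remote Control*, 49(1), 40–47.

Jurdjevic, V. and Kupka, I. (1985). Polynomial control systems. *Mathematische Annalen*, 272.

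Manchester, I.R. and Slotine, J.-J.E. (2017). Control contraction metrics: convex and intrinsic criteria for nonlinear feedback design. *IEEE Trans. Automatic Control*, 62. arXiv:1503.03144.

Reyes-Báez, R., van der Schaft, A. and Jayawardhana, B. (2017). Virtual differential passivity based control for tracking of flexible-joints robots. arXiv:1710.11078.

Reyes-Báez, R., van der Schaft, A., Jayawardhana, B. and Pan, L. (2020). A family of virtual contraction based controllers for tracking of flexible-joints port-Hamiltonian robots: theory and experiments. arXiv:2002.01542.

Schöberl, M. and Schlacher, K. (2014). On an implicit triangular decomposition of nonlinear control systems that are 1-flat: a constructive approach. *Automatica*, 50.

Seidman, T.I. (1988). How violent are fast controls? *Mathematics of Control, Signals and Systems*, 1.

Spong, M.W. (1987). Modeling and control of elastic joint robots. *J. Dynamic Systems, Measurement, and Control*, 109.

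Sussmann, H.J. and Kokotović, P.V. (1991). The peaking phenomenon and the global stabilization of nonlinear systems. *IEEE Trans. Automatic Control*, 36.

Wang, R., Tóth, R. and Manchester, I.R. (2020). Virtual control contraction metrics: convex nonlinear feedback design via behavioral embedding. arXiv:2003.08513.

Wei, K. (1990). Quadratic stabilizability of linear systems with structural independent time-varying uncertainties. *IEEE Trans. Automatic Control*, 35.

Wonham, W.M. (1967). On pole assignment in multi-input controllable linear systems. *IEEE Trans. Automatic Control*, 12.

Yi, B., Wang, R. and Manchester, I.R. (2020). On necessary conditions of tracking control for nonlinear systems via contraction analysis. arXiv:2009.08662.
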